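# The Price of Searching for a Propensity Score Specification

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers often try many specifications of the propensity score, and they are advised to do so without looking at the outcomes. This paper determines what such a search costs. We consider $n$ independent, identically distributed observations with unconfounded treatment, bounded outcomes and strict overlap. One of $J$ candidate scores is correct, and the covariate distribution and outcome regressions are otherwise unrestricted. The researcher may inspect $m$ outcomes and must then commit to an estimator that is affine in the others. In the worst case over lists of candidates, the minimax mean absolute error for the average treatment effect is of order

$$\min\Big\{1,\ \frac1{\sqrt n}+\frac{L}{\sqrt{n(m+L)}}\Big\},\qquad L=\log\Big(e+\frac Jn\Big).$$

Thus outcome-free weighting ($m=0$) can guarantee the parametric rate if and only if $J=O(n)$. For longer lists, it is necessary and sufficient to inspect of order $L^2$ outcomes. A version of the lower bound holds for nonlinear analyses that receive the covariates only through a design file of limited size. When $(\log J)^2=o(m)$, $m=o(n)$ and the outcome noise is nondegenerate, we also construct a uniformly valid confidence interval that is asymptotically no longer than the inverse probability weighting interval based on the true score.

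## 1 Introduction

Since Rosenbaum and Rubin (1983), much of the work in an observational study has gone into specifying the propensity score. One fits a model, checks it, adds covariates or interactions, and checks again; see e.g. Dehejia and Wahba (2002) and Imbens and Rubin (2015, Chapter 13). An influential principle holds that all of this should be finished before any outcome is seen (Rubin, 2008). The specification tests of Sant'Anna and Song (2019) suit this principle, because they use only treatments and covariates.

Sant'Anna and Song caution, however, that their tests are meant to validate a given model. If the tests are used to choose among models, conventional inference on the treatment effect may fail (Leeb and Pötscher, 2005), and they leave that problem open. Others have argued that outcomes should guide the choice (Brookhart et al., 2006; Belloni, Chernozhukov and Hansen, 2014; Shortreed and Ertefaie, 2017), or that a small planning sample should be unblinded (Heller, Rosenbaum and Small, 2009; Aikens, Greaves and Baiocchi, 2020). But the failure of particular outcome-free rules does not show that a better test, or better weights, could not succeed. How large a search can an outcome-free study afford? If outcomes are needed, how many?

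This paper answers both questions up to constants, under bounded outcomes and strict overlap and in the worst case over lists of $J$ candidate scores. Suppose that one candidate is correct, and let $L=\log(e+J/n)$. Theorem 1 gives the following optimal errors for the average treatment effect, each capped at one.

| Outcomes inspected before the weights are fixed | Order of the minimax error | Parametric rate if and only if |
|---|---|---|
| none | $\sqrt{L/n}$ | $J=O(n)$ |
| $m$ | $n^{-1/2}+L/\sqrt{n(m+L)}$ | $L^2=O(m+1)$ |
| all (any estimator) | $n^{-1/2}+(\log J)/n$ | $\log J=O(\sqrt n)$ |

The first row partly supports the outcome-free principle. Selecting one score without outcomes and plugging it in can lose the parametric rate as soon as $J\to\infty$ (Proposition 1), yet suitable outcome-free weights absorb as many candidates as there are observations. Beyond that point no specification test, matching scheme or balancing method that ignores the outcomes can guarantee this rate. The second row shows that the remedy is small. When $J$ is polynomial in $n$, it suffices to inspect of order $(\log n)^2$ outcomes.

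Two further results complete the picture. Theorem 2 extends the lower bound to arbitrary nonlinear analyses that see the covariates only through a file of limited size. Theorem 3 gives uniformly valid confidence intervals after a search, with no asymptotic loss relative to inverse probability weighting with the true score. It requires a pilot sample with $(\log J)^2\ll m\ll n$, a selected score that fits nearly as well as the best one, and nondegenerate outcome noise.

The closest earlier results concern the last row. Wang and Shah (2024) use the outcomes to debias inverse probability weighting under a sparse Logit model with an unrestricted outcome regression; see also Bradic, Wager and Zhu (2019). Gu (2026) extends this calibration to generic learners. The idea that outcomes can reduce the bias to the square of the propensity score error belongs to that literature, and lower bounds of this squared form are familiar from Cai and Guo (2017). Han and Wang (2013) obtain consistency when one of a fixed number of models is correct. Robins and Ritov (1997) show that some knowledge of the score is indispensable, and Bickel and Ritov (2003) study when one estimate can be plugged into many functionals. Our worst case over lists follows the aggregation theory of Tsybakov (2003). To our knowledge, the threshold $J\asymp n$ and the trade-off in $m$ are new.

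Our estimator combines two known devices. The first is a second-order projection correction (Robins et al., 2008) in leave-one-out form (Angrist, Imbens and Krueger, 1999). The second is defensive forecasting (Vovk, Takemura and Shafer, 2005), with the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007). We use it to make residuals nearly orthogonal to many candidate scores, an aim shared with Kim et al. (2022). To reach the sharp rate, we let the size of the projection vary across units, and we move into the projection any candidate that the forecaster handles poorly. The main lower bound adapts the hidden-coordinate argument of Shamir (2014).

Section 2 describes the framework and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Framework

### 2.1 Background

Let $D\in\{0,1\}$ be the treatment, $Y=Y(D)$ the observed outcome, and $X$ a covariate with values in an arbitrary measurable space. Write $p(x)=\mathbb P(D=1\mid X=x)$ and $\mu_d(x)=\mathbb E[Y\mid X=x,D=d]$. Fix $\kappa\in(0,1/4]$.

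**Assumption 2.1.** The observations $(X_i,D_i,Y_i)$, $i\le n$, are i.i.d., $(Y(1),Y(0))$ is independent of $D$ given $X$, $|Y|\le1$, and $\kappa\le p(X)\le1-\kappa$.

The average treatment effect is then $\tau=\mathbb E[\mu_1(X)-\mu_0(X)]$. Define the inverse probability weight

$$w(D,q)=\frac Dq-\frac{1-D}{1-q}.$$

For every bounded function $g$ and every score $a$,

$$\mathbb E[w(D,p)(Y-g(X))]=\tau,\qquad w(D,a)-w(D,p)=(p-a)\,w(D,a)\,w(D,p),\tag{2.1}$$

where the scores are evaluated at $X$.

The researcher has a list $\mathcal Q=(q_1,\dots,q_J)$ of candidate scores with values in $[\kappa,1-\kappa]$. Let $\|\cdot\|_P$ be the $L^2$ norm under the distribution of $X$.

**Assumption 2.2.** Some candidate $q_*$ satisfies $\|p-q_*\|_P\le\delta$.

Let $\mathcal M(\mathcal Q,\delta)$ be the set of laws satisfying both assumptions. The case $\delta=0$ means that one candidate is correct. Candidates with unknown parameters are covered in Remark 1 and Corollary 2.

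We say that an estimator has *budget* $m$ if it can be computed as follows. The researcher sees all treatments and covariates, together with an independent random seed. She inspects at most $m$ outcomes, one at a time, choosing each unit in the light of everything seen so far. With $I$ the set of inspected units, she then fixes numbers $\omega_0,\omega_1,\dots,\omega_n$ and reports

$$\hat\tau=\omega_0+\sum_{i\notin I}\omega_iY_i.\tag{2.2}$$

Estimators with budget zero are called *outcome-free*. They include inverse probability weighting, matching, stratification, balancing weights and least squares regression adjustment, after any amount of testing and selection based on $(X_i,D_i)_{i\le n}$. At the other extreme, every estimator has budget $n$. We study

$$\mathcal R(n,J,m,\delta)=\sup_{\mathcal Q}\ \inf_{\hat\tau\text{ with budget }m}\ \sup_{P\in\mathcal M(\mathcal Q,\delta)}\mathbb E_P|\hat\tau-\tau|,$$

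where the first supremum is over all covariate spaces and lists of length $J$.

Throughout, $L=\log(e+J/n)$, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{clip}(z)=\max\{-1,\min\{1,z\}\}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$.

### 2.2 A projection-based estimator

If $L>n/8$, report zero. Otherwise set

$$S=\lfloor\log_2(n/L)\rfloor,\quad K=\min\{m,\lfloor n/4\rfloor\}+1,\quad \eta=\sqrt{n/K},\quad\lambda=\kappa^2/4,\quad\Theta=1+2J/2^S.$$

**Step 1 (ranking).** Using the first $\lfloor n/2\rfloor$ units, rank the candidates by increasing residual sum of squares $\sum_i(D_i-q_j(X_i))^2$. Let $a$ be the first, and put $v_j=q_j-a$ and $w_i=w(D_i,a(X_i))$. Let $\mathcal N_1$ be the set of remaining units. Give each candidate two accounts $W_{j,+1}=W_{j,-1}=1$. Candidates may later be *promoted*; initially none is.

Steps 2–4 are carried out in rounds $t=1,\dots,K$. In round $t$ we identify a function of $X$ with its vector of values on $\mathcal N_t$, and write $N_t=|\mathcal N_t|\ge n/4$.

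**Step 2 (projection).** For $0\le s\le S$, let $V_s\subset\mathbb R^{\mathcal N_t}$ be the span of the $v_j$ of the first $\min\{2^s,J\}$ candidates. At the top level $s=S$, add the $v_j$ of all promoted candidates. Let $H^s$ be the orthogonal projection onto $V_s$, so that $H^0=0$.

Assign each unit $i$ to the largest level $s$ with $H^s_{ii}\le1/2$, and let $I_s$ be the set of units assigned to level $s$. Define the matrix $A$ by

$$A_{ii}=0,\qquad A_{il}=\frac{H^s_{il}}{1-H^s_{ii}}\quad(i\in I_s,\ l\ne i).$$

Put $\hat v=A(D-a)$. Its $i$th entry is a leave-one-out least squares prediction of $p(X_i)-a(X_i)$.

**Step 3 (estimation).** For $i\in\mathcal N_t$, let

$$r_j(i)=1\{i\in I_S\}\,(v_j-Av_j)_i,\qquad g_i=\operatorname{sign}\Big(\sum_{j}\sum_{\sigma=\pm1}\sigma W_{j,\sigma}\operatorname{clip}(\eta r_j(i))\Big),$$

and define

$$\hat\tau_t=\frac1{N_t}\sum_{i\in\mathcal N_t}(w_i-w_i^2\hat v_i)(Y_i-g_i).$$

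Only the coefficients of $\hat\tau_t$ are computed at this stage.

**Step 4 (inspection).** If $t<K$, draw $i_t$ uniformly from $\mathcal N_t$, inspect its outcome, and set $\mathcal N_{t+1}=\mathcal N_t\setminus\{i_t\}$. With $R_i=w_i^2(Y_i-g_i)$, update

$$W_{j,\sigma}\leftarrow W_{j,\sigma}\big\{1+\sigma\lambda\operatorname{clip}(\eta r_j(i_t))R_{i_t}\big\}.$$

Promote every candidate that has an account above $\Theta$.

The estimator is $\hat\tau=K^{-1}\sum_t\hat\tau_t$. It has budget $m$, does not use $\delta$, and takes a number of arithmetic operations polynomial in $n$ and $J$.

The intuition is as follows. The projection removes most of the first-order bias for the roughly $n/L$ candidates that it contains. Although the treatment data may not identify the correct candidate, they can place it within distance of order $\sqrt{L/n}$ of a shortlist of this size. Units of high leverage fall back on shorter lists, which is why no condition on the covariates is needed. The accounts track the bias that would remain if candidate $j$ were correct. The choice of $g_i$ prevents their total from growing, so few candidates ever need promotion.

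## 3 Minimax theory

### 3.1 The optimal rate

**Theorem 1.** *For all $n\ge1$, $J\ge1$, $0\le m\le n$ and $0\le\delta\le1$,*

$$\mathcal R(n,J,m,\delta)\asymp\min\Big\{1,\ \delta+\frac1{\sqrt n}+\frac L{\sqrt{n(m+L)}}\Big\}.$$

*The estimator of Section 2.2 satisfies the upper bound for every list.*

The last term is the product of two errors. Treatment data resolve the relevant part of the score to accuracy $\sqrt{L/n}$. The inspected outcomes reveal whether the unresolved part is associated with $Y$, to accuracy $\sqrt{L/(m+L)}$. The lower bound allows the inspected units to be chosen adaptively, so in the worst case this gains at most a constant over random choice.

Since $L^2=O(m+L)$ is equivalent to $L^2=O(m+1)$, we obtain the following.

**Corollary 1.** *Along any sequence with $n\to\infty$ and $\delta=O(n^{-1/2})$, we have $\mathcal R=O(n^{-1/2})$ if and only if $L^2=O(m+1)$. For $m=0$ this means $J=O(n)$. For $m=n$ it means $\log J=O(\sqrt n)$.*

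**Remark 1.** Suppose the candidates are models with unknown parameters, or learning algorithms. Fit them on a separate fixed fraction of the sample, and truncate the fits to $[\kappa,1-\kappa]$. Applied conditionally, the upper bound holds with $\delta$ replaced by the expected $L^2$ error of the best fit. If that error is $O(n^{-1/2})$, the rate is unchanged.

### 3.2 Scope of the lower bound

One might hope to escape Theorem 1 by a nonlinear analysis of the outcomes. Consider therefore an *$(m,B)$ procedure*. Its design stage sees the treatments, covariates and seed, inspects at most $m$ outcomes adaptively, and writes a file of $B$ bits. The file may hold scores, weights, matched sets or selected covariates. Its analysis stage computes any function $\hat\tau$ of the file, the seed and $(D_i,Y_i)_{i\le n}$.

**Theorem 2.** *Let $0\le m\le n$, and suppose that $\ell=\log\{J/(32(B+n))\}>0$. There is a list $\mathcal Q$ of $J$ Logit scores, each involving one binary covariate, with the following property. For every $(m,B)$ procedure there is $P\in\mathcal M(\mathcal Q,0)$ such that*

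$$|\tau|\ge c\min\Big\{1,\frac{\ell}{\sqrt{n(m+\ell)}}\Big\}\qquad\text{and}\qquad P(\hat\tau\,\tau\le0)\ge\frac14,$$

*where $c>0$ is an absolute constant.*

If $B$ is polynomial in $n$ and $\log J/\log n\to\infty$, then $\ell/L\to1$, so the bound of Theorem 1 persists. The unfavorable laws are simple. The conditional treatment effect is constant, and the outcome regression is linear in a single confounder that predicts treatment too weakly to be singled out.

The construction behind Theorem 2 uses $J$ covariates. The next result shows that a search over interactions produces the same difficulty with about $\log_2J$ covariates. It also covers the common practice of selecting one score and plugging it in.

**Proposition 1.** *Let $X\in\{-1,1\}^d$, let $\chi_1,\dots,\chi_J$ be distinct nonempty products of its coordinates, and let $q_j=(1+\varepsilon\chi_j)/2$.*

*(i) If $J>n$ and $\varepsilon=\min\{1/2,\sqrt{\log(J/n)/n}\}$, every outcome-free estimator has worst-case mean absolute error at least $\varepsilon/26$ over $\mathcal M(\mathcal Q,0)$.*

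*(ii) Let $16\le J\le e^{n/16}$ and $\varepsilon=\sqrt{(\log J)/(2n)}$. For every index $\hat\jmath$ chosen without outcomes, $n^{-1}\sum_iw(D_i,q_{\hat\jmath}(X_i))Y_i$ has worst-case bias at least $\frac14\sqrt{(\log J)/n}$ over $\mathcal M(\mathcal Q,0)$.*

Each of these $q_j$ is both a Logit and a Probit score in the regressor $\chi_j$. For example, take all interactions of $d$ covariates, with $2\log_2n\le d\le\sqrt n$. Every outcome-free estimator then has worst-case error at least of order $\sqrt{d/n}$, whereas inspecting $d^2$ outcomes gives $n^{-1/2}$.

### 3.3 Confidence intervals after the search

With a slightly larger budget, a simpler estimator yields asymptotically exact coverage. Let $\mathcal F$ be a finite nonempty set of functions of $X$ with values in $[-1,1]$. These are the regression adjustments with which we wish to compete, and $\mathcal F=\{0\}$ is allowed. Put

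$$\Lambda=\log(2J+|\mathcal F|),\qquad N=\lceil n\Lambda/\sqrt m\rceil,\qquad\eta=\sqrt{N/m},\qquad\lambda=\kappa^2/4.$$

First, use the treatments and covariates of $N$ units to choose a candidate $a$. Any rule is allowed, including repeated specification testing, provided that the residual sum of squares of $a$ on these units is within $\Lambda$ of the smallest in the list.

Second, process $m$ further units in turn, indexed by $t=1,\dots,m$. Let $u_j=\operatorname{clip}(\eta(q_j-a))$, and start all accounts $W_{j,\sigma}$ and $W_f$, $f\in\mathcal F$, at one. Before unit $t$, define

$$g_t(x)=\operatorname{clip}\left(\frac{\sum_fW_ff(x)+2\sum_{j,\sigma}\sigma W_{j,\sigma}u_j(x)}{\sum_fW_f}\right).$$

With $R_t=w(D_t,a(X_t))^2(Y_t-g_t(X_t))$, multiply $W_{j,\sigma}$ by $1+\sigma\lambda u_j(X_t)R_t$, and multiply $W_f$ by $1+\lambda(f-g_t)(X_t)R_t/2$. Let $\bar g=m^{-1}\sum_tg_t$.

Third, let $\tilde\tau$ and $\hat\sigma^2$ be the sample mean and variance of $w(D_i,a(X_i))(Y_i-\bar g(X_i))$ over the remaining $n'=n-N-m$ units. Report

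$$CI=\big[\tilde\tau\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt{n'}\big].$$

**Theorem 3.** *Let $\mathcal Q$, $\mathcal F$, $m$ and $\delta$ depend on $n$, with $\Lambda^2/m\to0$, $m/n\to0$ and $\sqrt n\,\delta\to0$. Fix $\sigma_0>0$ and $\alpha\in(0,1)$. Then $n'/n\to1$. Moreover, uniformly over $P\in\mathcal M(\mathcal Q,\delta)$ with $\mathbb E[\operatorname{Var}(Y\mid X,D)]\ge\sigma_0^2$,*

$$P(\tau\in CI)\to1-\alpha,\qquad\hat\sigma^2\le\min_{f\in\mathcal F}\operatorname{Var}\big[w(D,p)(Y-f(X))\big]+o_P(1).$$

When $J\ge n^{1+c}$ for a fixed $c>0$ and $\log|\mathcal F|=O(\log J)$, Corollary 1 shows that the order $\Lambda^2$ in the condition on $m$ cannot be lowered. Discretization extends the theorem to parametric models.

**Corollary 2.** *Consider $J$ models $q_j(x,\theta)$ with values in $[\kappa,1-\kappa]$, where $\theta$ ranges over a ball of fixed radius in $\mathbb R^k$. Suppose their gradients $\dot q_j$ in $\theta$ are bounded and Lipschitz in $\theta$, with fixed constants. Let Assumption 2.1 and the variance condition of Theorem 3 hold, with $p=q_{j_0}(\cdot,\theta_0)$ for unknown $(j_0,\theta_0)$. If $(\log J+k\log n)^2=o(m)$ and $m=o(n)$, then $\mathcal Q$ and $\mathcal F$ can be chosen so that, uniformly over these laws, $P(\tau\in CI)\to1-\alpha$ and*

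$$\hat\sigma^2\le\inf_{\|\gamma\|\le n}\operatorname{Var}\big[w(D,p)(Y-\gamma'h(X))\big]+o_P(1),\qquad h=\big(1,\ p,\ \dot q_{j_0}(\cdot,\theta_0)'\big)'.$$

**Remark 2.** Consider a researcher who knows the correct model and fits it by maximum likelihood, under a fixed law and the usual regularity conditions. Her inverse probability weighting estimator, normalized or not, has influence function $w(D,p)(Y-\gamma'h)-\tau$ for some fixed $\gamma$. This is because estimating $\theta_0$ subtracts a projection onto the likelihood score $w(D,p)\dot q_{j_0}$ (Robins, Rotnitzky and Zhao, 1994). The interval in Corollary 2 is therefore asymptotically no longer than hers, although it allows for the whole search.

## 4 Conclusion

Under bounded outcomes and strict overlap, and in the worst case over lists, outcome-free weighting can accommodate of order $n$ candidate propensity scores at the parametric rate, and no more. A larger search requires of order $\log^2(J/n)$ outcomes. These can come from a small random pilot sample, so that all other outcomes stay hidden until the weights are fixed.

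Particular lists may be easier than the worst case, and we have not characterized the optimal rate for each list. We have also not optimized the constants or studied finite-sample performance by simulation. Finally, our guarantees are informative only when some candidate is nearly correct. Specification tests remain useful for questioning that premise.

## Appendix A: Mathematical Proofs

We begin with three auxiliary lemmas. The first concerns the ranking of the candidates.

**Lemma A.1.** *Let $P\in\mathcal M(\mathcal Q,\delta)$, and rank the candidates by residual sum of squares on $N$ units.*

*(i) If $\rho_b$ is the smallest value of $\|q-p\|_P$ among the first $\min\{b,J\}$ candidates, then $\mathbb E\rho_b^2\lesssim\delta^2+\log(e+J/b)/N$.*

*(ii) If $a$ is any candidate whose residual sum of squares is within $\Lambda$ of the minimum, where $\Lambda\ge\max\{1,\log J\}$, then $\mathbb E\|a-p\|_P^2\lesssim\delta^2+\Lambda/N$.*

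**Proof of Lemma A.1:** Fix a candidate $q$ with $u=\|q-p\|_P\ge2\delta$, and let $Z=(D-q)^2-(D-q_*)^2$. Then

$$|Z|\le1,\qquad \mathbb EZ\ge u^2-\delta^2\ge3u^2/4,\qquad\mathbb EZ^2\le4\|q-q_*\|_P^2\le9u^2.$$

The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{-Z/24}\le e^{-u^2/64}$. Hence

$$\mathbb P\Big(\sum_{i\le N}Z_i\le y\Big)\le\exp(y/24-Nu^2/64).\tag{A.1}$$

Part (i) is trivial if $b\ge J$. Otherwise, suppose $\rho_b>t>2\delta$. Then $q_*$ is not among the first $b$ candidates. So at least $b$ candidates at distance more than $t$ from $p$ fit at least as well as $q_*$. Markov's inequality for their number gives $\mathbb P(\rho_b>t)\le(J/b)e^{-Nt^2/64}$.

For (ii), a union bound in (A.1) gives $\mathbb P(\|a-p\|_P>t)\le Je^{\Lambda/24-Nt^2/64}$ for $t>2\delta$. Integrating the two tail bounds proves the lemma. $\square$

The second lemma turns a bound on the accounts into a bound on the bias.

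**Lemma A.2.** *Let $(\mathcal G_t)$ be a filtration, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. For finitely many $t$, let $(r_t,R_t)$ be $\mathcal G_{t+1}$-measurable, with $\mathbb Er_t^2<\infty$ and $|\lambda R_t|\le1/2$. Put $x_t=\lambda\operatorname{clip}(\eta r_t)R_t$. If $\prod_t(1+\sigma x_t)\le e^\Lambda$ for both $\sigma=\pm1$ and a constant $\Lambda\ge1$, then*

$$\mathbb E\Big|\sum_t\mathbb E_t[r_tR_t]\Big|\lesssim\frac\Lambda\eta+\eta\sum_t\mathbb Er_t^2.$$

**Proof of Lemma A.2:** Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $|\sum x_t|\le\Lambda+\sum x_t^2$. Orthogonality of martingale differences gives

$$\mathbb E\Big|\sum(x_t-\mathbb E_tx_t)\Big|\le\Big(\sum\mathbb Ex_t^2\Big)^{1/2}\le1+\sum\mathbb Ex_t^2.$$

Also $x_t^2\le\eta^2r_t^2$. Because $|z-\operatorname{clip}(z)|\le z^2$, we have $|x_t-\lambda\eta r_tR_t|\le\eta^2r_t^2$. Together these yield

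$$\lambda\eta\,\mathbb E\Big|\sum\mathbb E_t[r_tR_t]\Big|\le\Lambda+1+3\eta^2\sum\mathbb Er_t^2.\qquad\square$$

For the lower bounds, write $T=2D-1$. Let $P_0$ be the uniform law of $(X,T,Y)$ on $\{-1,1\}^{d+2}$. For $0<\varepsilon\le\beta\le1/4$, $j\le d$ and $\sigma=\pm1$, let $P_{j,\sigma}$ have $P_0$-density

$$1+X_j(\varepsilon T+\sigma\beta Y)=(1+\varepsilon TX_j)\{1+Y\mu^\sigma(T,X_j)\},\qquad\mu^\sigma(t,x)=\frac{\sigma\beta(x-\varepsilon t)}{1-\varepsilon^2}.\tag{A.2}$$

Under this law the propensity score is $(1+\varepsilon X_j)/2$. The outcome regression is $\mu^\sigma$, with $|\mu^\sigma|\le4\beta/3\le1/3$, and $\tau=-2\sigma\varepsilon\beta/(1-\varepsilon^2)$.

**Lemma A.3.** *Suppose $32(B+n)\exp(n\varepsilon^2+4m\beta^2)\le d$. For every $(m,B)$ procedure there is a pair $(j,\sigma)$ with $P_{j,\sigma}(\hat\tau\,\tau\le0)\ge1/4$.*

**Proof of Lemma A.3:** Let $U$ be the seed, and let $M$ consist of the file, the inspected set $I$ and its outcomes. Then $M$ takes at most $2^B3^n$ values. In this proof $T$ and $Y$ denote the sample vectors, and $C_j=(X_{ij})_{i\le n}$.

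Under $P_0$, the columns $C_j$ are independent of each other and of $(T,U)$. Their mutual informations with $(T,U,M)$ therefore sum to at most the entropy of $M$, which is at most $2(B+n)$. Choose $j$ whose mutual information is at most $2(B+n)/d$.

Let $\nu$ be the $P_0$-law of $(C_j,T,U,M)$. Let $\nu'$ be the product of the $P_0$-laws of $C_j$ and $(T,U,M)$. Squared Hellinger distance is at most Kullback–Leibler divergence, so

$$\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le2(B+n)/d.\tag{A.3}$$

Under $P_0$, given all covariates and $(T,U,M)$, the uninspected outcomes are independent fair signs. Hence the $P_{j,\sigma}$-law of $(C_j,T,U,M,Y)$ is obtained from $\nu$ by filling in those signs and multiplying by

$$\prod_{i\le n}\{1+X_{ij}(\varepsilon T_i+\sigma\beta Y_i)\}.$$

Apply the same two operations to $\nu'$, and call the result $P'_\sigma$. The product integrates to one over an independent uniform $C_j$. Thus $(T,U,M,Y)$ has the same law under $P'_\sigma$ as under $P_0$.

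Integrating out the uninspected outcomes shows that the total variation distance between the $P_{j,\sigma}$-law and $P'_\sigma$ is $\frac12\int G\,|d\nu-d\nu'|$, where

$$G=\prod_{i\le n}(1+\varepsilon T_iX_{ij})\prod_{i\in I}\{1+Y_i\mu^\sigma(T_i,X_{ij})\}.$$

Under $\nu$, each inspected outcome is a fresh fair sign, however its unit was chosen. Therefore $\int G^2d\nu\le(1+\varepsilon^2)^n(1+4\beta^2)^m$. Under $\nu'$, integrate over $C_j$ first and use (A.2). An uninspected unit contributes $1+\varepsilon^2$, and an inspected unit contributes at most $1+(\varepsilon+\beta)^2\le1+4\beta^2$. So the same bound holds for $\int G^2d\nu'$. By Cauchy–Schwarz and (A.3),

$$\frac12\int G\,|d\nu-d\nu'|\le\Big\{e^{n\varepsilon^2+4m\beta^2}\,\frac{2(B+n)}d\Big\}^{1/2}\le\frac14.$$

The data available to the analysis stage thus have laws within total variation $1/2$ of each other under $P_{j,+1}$ and $P_{j,-1}$. The two values of $\tau$ have opposite signs, so the two probabilities of $\{\hat\tau\,\tau\le0\}$ sum to at least $1/2$. $\square$

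We prove Theorem 2 before Theorem 1, whose proof uses it.

**Proof of Theorem 2:** Take $d=J$ and $q_j=(1+\varepsilon X_j)/2$, with

$$\varepsilon=\min\Big\{\frac14,\sqrt{\frac\ell{5n}}\Big\},\qquad\beta=\min\Big\{\frac14,\sqrt{\frac\ell{5m}}\Big\},$$

where $\beta=1/4$ if $m=0$. Then $\varepsilon\le\beta$ and $n\varepsilon^2+4m\beta^2\le\ell$, so Lemma A.3 applies. Finally, $|\tau|\ge2\varepsilon\beta\ge c\min\{1,\ell/\sqrt{n(m+\ell)}\}$. $\square$

**Proof of Theorem 1, lower bound:** It suffices to obtain each of the three terms separately.

*The term $n^{-1/2}$.* Let every candidate equal $1/2$, and consider the $P_0$-densities $1\pm TY/(4\sqrt n)$. They have $\tau=\pm1/(2\sqrt n)$. Each $n$-fold product has chi-square divergence at most $e^{1/16}-1$ from $P_0^n$. The two products are therefore within total variation $1/2$ of each other, which gives $\mathcal R\gtrsim n^{-1/2}$.

*The term $\delta$.* Keep the same list, and take $\varepsilon=\min\{\delta,1/4\}$ and $\beta=1/4$. For $\delta>0$, all $P_{j,\sigma}$ lie in $\mathcal M(\mathcal Q,\delta)$. Any estimator defines an $(n,2)$ procedure that transmits its sign. Lemma A.3 with $d$ sufficiently large gives $\mathcal R\gtrsim\delta$.

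*The last term.* We convert an estimator of the form (2.2) into an $(m,B)$ procedure with $B=C_1n$, for an absolute integer $C_1$ determined below. If $J/n$ is below a sufficiently large constant, the last term is $O(n^{-1/2})$ and there is nothing to prove. Otherwise $\ell\ge L/2$ for this $B$, and we take the list and the laws from the proof of Theorem 2.

Let $r$ be the larger of $n^{-1/2}$ and the estimator's maximal risk over these laws. We may assume $r\le1$. Write $\omega=(\omega_1,\dots,\omega_n)$, with zeros on $I$.

Given everything seen at the design stage, the uninspected outcomes are independent signs with means in $[-1/3,1/3]$. Let $\tilde Y$ be a conditionally independent copy of them. Comparing second and fourth moments by Hölder's inequality gives

$$2r\ge\mathbb E|\omega'(Y-\tilde Y)|\ge c\,\mathbb E\|\omega\|.$$

By Markov's inequality, there is an absolute $C_0$ such that, with probability at least $0.9$, both $\|\omega\|\le C_0r$ and $|\hat\tau-\tau|\le C_0r$. On this event $|\omega_0|\le2+2C_0\sqrt n$.

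Whenever these bounds on $\|\omega\|$ and $|\omega_0|$ hold, round $\omega_0$ to the nearest multiple of $r$. Also round each $\omega_i$ at random, independently and without bias, to an adjacent multiple of $r/\sqrt n$. Write the results in the file. When the bounds fail, write zeros.

A volume comparison shows that there are at most $e^{Cn}$ integer vectors of norm at most $(C_0+1)\sqrt n$. There are $O(n)$ possible values of the rounded $\omega_0$. This determines $C_1$, independently of the estimator.

The error from rounding $\omega$ has conditional variance at most $r^2/4$, so it exceeds $2r$ in absolute value with probability at most $1/16$. Under every $P_{j,\sigma}$, the rounded estimator is thus within $(C_0+3)r$ of $\tau$ with probability above $3/4$. Theorem 2 forces $r\gtrsim\min\{1,L/\sqrt{n(m+L)}\}$. Combined with $\mathcal R\gtrsim n^{-1/2}$, this proves the lower bound. $\square$

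**Proof of Theorem 1, upper bound:** If $L>n/8$, the claimed rate is bounded away from zero, and $|\tau|\le2$. So assume $L\le n/8$. For the analysis, imagine that Step 4 is also performed in round $K$.

*The accounts.* Since $|\lambda R_i|\le1/2$, the accounts stay positive. In Step 4 their total changes by $\lambda w_i^2(Y_i-\operatorname{sign}G_i)G_i\le0$, where $i=i_t$ and $G_i$ is the sum that defines $g_i$. The total is therefore always at most $2J$.

A promoted candidate has $v_j\in V_S$, so $r_j=0$ by (A.5) below, and its accounts never change again. It follows that at most $2J/\Theta\le2^S$ candidates are promoted, and that no account exceeds $3\Theta/2$. Since $2^S>n/(2L)$,

$$\log(3\Theta/2)\lesssim L,\qquad\log(e+J/2^s)\lesssim L+S-s\quad(0\le s\le S).\tag{A.4}$$

*The matrix $A$.* For any vector $z$ and any $i\in I_s$,

$$(z-Az)_i=\frac{(z-H^sz)_i}{1-H^s_{ii}},\qquad\sum_lA_{il}^2=\frac{H^s_{ii}}{1-H^s_{ii}}\le1.\tag{A.5}$$

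If $s<S$, every $i\in I_s$ has $H^{s+1}_{ii}>1/2$. Thus $|I_s|\le2\dim V_{s+1}\le2^{s+3}$. As $|I_S|\le n$ and $2^S\le n$, we get $\sum_{s\le S}|I_s|^{1/2}\lesssim\sqrt n$.

Next, $A'z=\sum_s(H^s-\operatorname{diag}H^s)z^s$, where $z^s_i=1\{i\in I_s\}z_i/(1-H^s_{ii})$. Each matrix in this sum has operator norm at most one. Hence

$$\|A'z\|\lesssim\sqrt n\,\max_i|z_i|.\tag{A.6}$$

*Decomposition of the error.* Let $\mathcal G_t$ be generated by the first $\lfloor n/2\rfloor$ observations, all covariates, and the indices, treatments and outcomes of the units inspected before round $t$. In round $t$, the quantities $A$, $g$ and $r_j$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the pairs $(D_i,Y_i)$, $i\in\mathcal N_t$, are independent and retain their laws given $X_i$. The index $i_t$ is uniform and conditionally independent of them.

Put $v=p-a$ and $\zeta=D-p$, so that $\hat v=Av+A\zeta$. Let $r_*$ be the vector $r_j$ for the candidate $q_*$. Applying the second identity in (2.1) twice gives

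$$w_i-w_i^2\hat v_i=w(D_i,p_i)+w_i^2(v_i-\hat v_i)+O(v_i^2).$$

Therefore

$$\begin{aligned}\hat\tau_t-\tau={}&\Big[\frac1{N_t}\sum_{i\in\mathcal N_t}w(D_i,p_i)(Y_i-g_i)-\tau\Big]+O\Big(\frac{\|v\|^2}{N_t}\Big)\\&-\frac{R'A\zeta}{N_t}+\frac{R'(v-Av-r_*)}{N_t}+\frac{R'r_*}{N_t}.\end{aligned}\tag{A.7}$$

We bound the first four terms in each round, and the fifth after averaging over rounds.

*First term.* Given $\mathcal G_t$, the summands are independent and bounded, with means $(\mu_1-\mu_0)(X_i)$. The set $\mathcal N_t$ is independent of the data. So the expected absolute value is $O(n^{-1/2})$.

*Second term.* By Lemma A.1 with $b=1$, its expectation is at most a constant times

$$\delta^2+\frac{\log(e+J)}n\le\delta^2+\frac{L+\log n}n\lesssim\delta+\frac1{\sqrt n}+\frac L{\sqrt{n(m+L)}}.$$

*Third term.* Write $R=\bar R+\tilde R$, with $\bar R=\mathbb E_tR$. By (A.6), $\mathbb E_t(\bar R'A\zeta)^2\le\|A'\bar R\|^2\lesssim n$. The matrix $A$ has zero diagonal. For $i\ne l$ and $i'\ne l'$, the products $\tilde R_i\zeta_l$ and $\tilde R_{i'}\zeta_{l'}$ are conditionally orthogonal unless $\{i,l\}=\{i',l'\}$. So (A.5) gives $\mathbb E_t(\tilde R'A\zeta)^2\lesssim\sum_{i,l}A_{il}^2\le n$. This term is $O(n^{-1/2})$ in $L^2$.

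*Fourth term.* Let $q^{(s)}$ minimize $\|q-p\|_P$ among the first $\min\{2^s,J\}$ candidates. It is independent of the covariates in $\mathcal N_1$. Lemma A.1 and (A.4) give

$$\mathbb E\sum_{i\in\mathcal N_1}(p-q^{(s)})^2(X_i)\lesssim n\delta^2+L+S-s.\tag{A.8}$$

Since $q^{(s)}-a\in V_s$, we have $\|v-H^sv\|\le\|p-q^{(s)}\|$. On $I_S$, the vector $v-Av-r_*$ equals $(p-q_*)-A(p-q_*)$. Using (A.5) and Cauchy–Schwarz at each level,

$$\begin{aligned}\mathbb E\sum_i|(v-Av-r_*)_i|&\lesssim\sum_{s<S}2^{s/2}\sqrt{n\delta^2+L+S-s}+\sqrt n\,\mathbb E\|p-q_*\|\\&\lesssim2^{S/2}(\sqrt n\,\delta+\sqrt L)+n\delta\ \lesssim\ n\delta+\sqrt n.\end{aligned}$$

The last step uses $2^S\le n/L$. As $R$ is bounded, this term contributes $O(\delta+n^{-1/2})$.

*Fifth term.* By (A.5), $\|r_*\|\le2\|q_*-q^{(S)}\|$. Hence (A.8) gives $\mathbb E\|r_*\|^2\lesssim L+n\delta^2$ in every round. Let

$$b_t=\bar R'r_*/N_t=\mathbb E_t[r_*(i_t)R_{i_t}].$$

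The difference $R'r_*/N_t-b_t$ has $L^2$ norm $O(\sqrt{L+n\delta^2}/n)=O(n^{-1/2})$.

It remains to bound the average of the $b_t$. Cauchy–Schwarz gives one bound. Lemma A.2 gives another, when applied to the two accounts of $q_*$ with $\Lambda$ a constant multiple of $L$, as (A.4) permits. Together,

$$\mathbb E\Big|\frac1K\sum_tb_t\Big|\lesssim\min\Big\{\sqrt{\frac{L+n\delta^2}n},\ \frac{L+n\delta^2}{\sqrt{nK}}\Big\}.$$

If $n\delta^2\ge L$, this is $O(\delta)$. Otherwise it is $O\big(L/\sqrt{n\max\{L,K\}}\big)$, which is $O\big(L/\sqrt{n(m+L)}\big)$ because $K\ge m/4$. Averaging (A.7) over $t$ completes the proof. $\square$

**Proof of Proposition 1:** Let $Q_j$ be the law of the covariates and treatments when $X$ is uniform and $p=q_j$. Let $Q_0$ be the law with $p=1/2$, and write $\mathbb E_j$ and $\mathbb E_0$ for the expectations. The likelihood ratio is $G_j=\prod_i(1+\varepsilon T_i\chi_j(X_i))$, and $\mathbb E_0G_j^2\le e^{n\varepsilon^2}$. We regard $T$ and $\chi_j$ as vectors in $\mathbb R^n$.

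(i) Let $r>0$ bound the worst-case risk. We may assume $r\le1/4$. Consider in turn the outcomes $Y=\pm\chi_j(X)$, the outcomes $Y=\pm T$, and independent fair signs. Their treatment effects are $0$, $\pm2$ and $0$. The weights do not depend on the outcomes, so

$$\mathbb E_j|\omega'\chi_j|\le r,\qquad\mathbb E_j|\omega'T-2|\le r,\qquad\mathbb E_j\|\omega\|\le\sqrt3\,r,$$

the last by symmetry and Khintchine's inequality. The event $\mathcal A=\{\|\omega\|\le8r,\ \omega'T\ge1\}$ therefore has probability at least $1/2$ under every $Q_j$.

Let $\xi_j=\chi_j-\varepsilon T$. Under $Q_0$ and given $T$, the vectors $G_j\xi_j$ have mean zero and are pairwise independent. Also $\|\xi_j\|\le\frac32\sqrt n$. Hence

$$\mathbb E_0\Big\|\frac1J\sum_jG_j\xi_j\Big\|\le\frac32\Big(\frac{ne^{n\varepsilon^2}}J\Big)^{1/2}\le\frac32.$$

Since $\varepsilon T=\chi_j-\xi_j$,

$$\frac\varepsilon2\le\frac1J\sum_j\mathbb E_j[\varepsilon\,\omega'T\,1_{\mathcal A}]\le r-\mathbb E_0\Big[1_{\mathcal A}\,\omega'\frac1J\sum_jG_j\xi_j\Big]\le13r.$$

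(ii) Under $Q_j$ take $Y=\chi_j(X)$, so that $\tau=0$. Because $w(D,q_l)=2(T-\varepsilon\chi_l)/(1-\varepsilon^2)$, the bias equals

$$\frac{2\varepsilon}{1-\varepsilon^2}\,\mathbb E_j\big[1-\chi_{\hat\jmath}'\chi_j/n\big]\ \ge\ \varepsilon\,Q_j\big(\chi_{\hat\jmath}'\chi_j\le n/2\big).$$

By Hoeffding's inequality, the probability that $\chi_l'\chi_j>n/2$ for some $l\ne j$ is at most $Je^{-n/8}\le1/16$. Moreover,

$$\frac1J\sum_jQ_j(\hat\jmath=j)=\frac1J\mathbb E_0G_{\hat\jmath}\le\frac1J\Big(\sum_j\mathbb E_0G_j^2\Big)^{1/2}\le J^{-1/4}\le\frac12.$$

So for some $j$ the bias is at least $7\varepsilon/16\ge\frac14\sqrt{(\log J)/n}$. $\square$

**Proof of Theorem 3:** The conditions imply $N+m=o(n)$ and, eventually, $N\delta^2\le1$. Lemma A.1(ii) gives

$$\mathbb E\|a-p\|_P^2+\mathbb E\|q_*-a\|_P^2\lesssim\Lambda/N\le\sqrt m/n=o(n^{-1/2}).\tag{A.9}$$

At unit $t$, the total of the accounts changes by $\lambda R_tG_t(g_t(X_t))$, where

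$$G_t(g)=\sum_{j,\sigma}\sigma W_{j,\sigma}u_j(X_t)+\frac12\sum_fW_f\{f(X_t)-g\}.$$

This function decreases in $g$, and $g_t(X_t)$ is its root clipped to $[-1,1]$. Since $|Y_t|\le1$, the change is nonpositive. The accounts are positive, so each of them stays at most $e^\Lambda$.

Write $w_a=w(D,a(X))$ and $\psi=w_a(Y-\bar g(X))$. Let $P[\cdot]$ denote expectation over a fresh observation, with the first $N+m$ units held fixed.

*Bias.* By (2.1),

$$P[\psi]-\tau=\frac1m\sum_tP\big[(q_*-a)w_a^2(Y-g_t)\big]+O\big(\delta+\|p-a\|_P^2\big).$$

Apply Lemma A.2 with $r_t=(q_*-a)(X_t)$. By (A.9), the expected absolute value of the average is at most a constant times

$$\frac\Lambda{\eta m}+\frac{\eta\Lambda}N=\frac{2\Lambda}{\sqrt{Nm}}\le\frac2{\sqrt n}\Big(\frac{\Lambda^2}m\Big)^{1/4}.$$

Thus $\mathbb E|P[\psi]-\tau|=o(n^{-1/2})$.

*Coverage.* Conditionally on the first $N+m$ units, $\tilde\tau$ is the mean of $n'$ i.i.d. copies of $\psi$. We have $|\psi|\le2/\kappa$. Its conditional variance is at least $\sigma_0^2$, because $|w_a|\ge1$, and $\hat\sigma^2$ estimates that variance with error $O_P(n^{-1/2})$. The Berry–Esseen theorem and the bias bound give the stated coverage.

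*Variance.* Let $f$ attain the minimum in the theorem, and put $x_t=\lambda(f-g_t)(X_t)R_t/2$. Since $\lambda w_a^2(Y-g_t)^2\le1$, at observation $t$ we have

$$\log(1+x_t)\ge x_t-x_t^2\ge\frac\lambda4w_a^2\big\{(Y-g_t)^2-(Y-f)^2\big\}.$$

The left sides sum to at most $\Lambda$. The right sides are bounded, so their sum differs from the sum of their conditional means by $O_P(\sqrt m)$. By convexity,

$$P[\psi^2]\le\frac1m\sum_tP[w_a^2(Y-g_t)^2]\le P[w_a^2(Y-f)^2]+O_P\big(\Lambda/m+m^{-1/2}\big).$$

By (A.9), replacing $w_a$ with $w(D,p)$ on the right costs $o_P(1)$. Subtracting $P[\psi]^2=\tau^2+o_P(1)$ and using (2.1) gives the variance bound. All the bounds used are uniform over the stated laws. $\square$

**Proof of Corollary 2:** Let $\mathcal Q$ consist of all $q_j(\cdot,\theta)$ with $\theta$ in an $n^{-2}$-net of the parameter ball. Let $\mathcal F$ consist of all functions

$$\operatorname{clip}\big\{\gamma'\big(1,\ q_j(\cdot,\theta),\ \dot q_j(\cdot,\theta)'\big)'\big\},$$

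with $\theta$ in the same net and $\gamma$ in an $n^{-1}$-net of the ball of radius $n$. Volume bounds give $\Lambda=O(\log J+k\log n)$, and the gradient bound gives $\delta=O(n^{-2})$.

Every $\operatorname{clip}(\gamma'h)$ with $\|\gamma\|\le n$ is within $O(1/n)$ of a member of $\mathcal F$ in supremum norm. Clipping an adjustment cannot increase its squared distance from $Y$, and by (2.1) it leaves the mean equal to $\tau$. So clipping cannot increase the variance, and Theorem 3 gives the result. $\square$
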